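\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Gradient Descent Avoids Saddles with Vanishing Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For analytic objectives, randomly initialized gradient descent almost surely avoids every saddle near which the negative curvature is at least a fixed fraction of the positive curvature in the degenerate directions, even if both vanish at the saddle. Moreover, almost every convergent run meets negative curvature at most $k^{-1+o(1)}$ at step $k$, and this exponent is optimal. The proof combines invariant cones with o-minimal geometry.
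\end{abstract}

\section{Introduction}

The standard explanation of why gradient descent avoids saddles uses a single matrix, the Hessian at the saddle. Lee, Simchowitz, Jordan and Recht \cite{LSJR} proved that if this matrix has a negative eigenvalue, then the saddle is reached with probability zero. Their test says nothing when the matrix is positive semidefinite, as it is at the monkey saddle and at many saddles of deep linear networks. Some such points are avoided. Others, like the origin for $x^3$, attract an open set. We distinguish them by looking at the Hessians along the way to the saddle.

Let $f:\R^d\to\R$ be $C^2$, and consider
\[
x_{k+1}=x_k-\alpha\nabla f(x_k).
\]
Write $\lambda_1(x)\le\dots\le\lambda_d(x)$ for the eigenvalues of $\nabla^2f(x)$, and $\lambda_-=\max(0,-\lambda_1)$ for the negative curvature. The theorem of \cite{LSJR}, as extended to non-isolated saddles in \cite{PP}, says that $\lambda_-(x_k)\to0$ along almost every convergent run. Our result is the following.
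\begin{quote}
With a random initialization and a small constant step size, almost surely: if $x_k\to x^*$ and $f$ is analytic near $x^*$, then $\lambda_-(x_k)\le k^{-1+o(1)}$. If in addition $x^*$ is not a local minimizer and $m=\dim\ker\nabla^2f(x^*)$, then $\lambda_m(x_k)$ is at least of order $1/k$, and $\lambda_-(x_k)/\lambda_m(x_k)\to0$.
\end{quote}
It follows that gradient descent avoids all analytic saddles near which
\begin{equation}\label{eq:rel}
\lambda_m(x)\le C\big(\lambda_-(x)+|\nabla f(x)|\big)
\end{equation}
for some constant $C$. These saddles may be non-isolated and degenerate to any order. All step sizes allowed in \cite{LSJR} are covered, and larger ones too. Analyticity is needed only near the limit, and only for the new conclusions.

\subsection{Related work}

The theorem of \cite{LSJR} has been extended to other first-order methods \cite{Lee19} and to longer steps \cite{SM}. Mu\c{s}at and Boumal removed the Lipschitz assumption for almost every step size, and treated a line search and vanishing steps \cite{MB1,MB2}. All of these results concern strict saddles.

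The closest work is that of Achour, Hryniewicz and Westdickenberg \cite{AHW}, on the gradient \emph{flow} of a smooth function. They restrict the first nonzero Taylor term to the unit sphere. They prove avoidance when its critical points are isolated and those with nonnegative value have positive Morse index, and they conjecture that isolation is unnecessary for analytic functions. At a non-strict saddle, their hypothesis forces the entire Hessian to vanish. For gradient descent on analytic functions, Corollary~\ref{cor:form} gives their criterion without either restriction, together with a converse. Condition \eqref{eq:rel} also applies when the leading term is inconclusive.

Deep linear networks are a prominent source of non-strict saddles. Convergence to a global minimizer from almost every initialization was conjectured for the flow in \cite{CLC} and for gradient descent in \cite{NRT}; both papers prove it for two layers. Corollary~\ref{cor:net} gives the required saddle avoidance for generic data, at every depth and all widths.

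Our proof needs to know that the iterates do not oscillate. For analytic gradient flows, convergence of secants is due to Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, and non-oscillation was recently obtained by Ding \cite{Ding}; see also \cite{NOdef}. We need a version that tolerates discretization errors, so we prove one and do not use those theorems. Its proof borrows control functions from \cite{KMP}, curves of minimal gradient from \cite{Kur98,DK}, and the comparison of distances to successive skeleta from Lipschitz stratification \cite{Par}. The passage from iterates to a flow is backward error analysis \cite{HLW}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and lists the facts we quote from real geometry. Section~\ref{sec:int} explains the threshold $1/k$ on examples. Section~\ref{sec:main} proves the main theorem, then the supporting propositions, and then the consequences. Section~\ref{sec:conc} lists open questions.

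\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ is $C^2$, $\alpha>0$, $g(x)=x-\alpha\nabla f(x)$ and $x_k=g^k(x_0)$. The law of $x_0$ is absolutely continuous. We assume
\begin{equation}\label{eq:N}
\det Dg(x)\ne0\quad\text{for almost every }x.
\end{equation}
This holds if $\nabla f$ is $L$-Lipschitz and $\alpha<1/L$. For any $f$, it holds for almost every $\alpha$ \cite{MB1}. By the inverse function theorem, it implies that preimages of null sets under $g$ are null. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[Admissible Point]
A critical point $x^*$ is admissible if $f$ is real analytic near $x^*$, $\lambda_1(x^*)\ge0$ and $\lambda_d(x^*)<2/\alpha$. The nullity of a critical point is $m=\dim\ker\nabla^2f(x^*)$.
\end{definition}

At an admissible point we use orthogonal coordinates $x=(y,z)$ centered at $x^*$, with $y\in\R^m$ in the kernel. Then $Dg(0)=\diag(I,S)$ with $\|S\|<1$. The \emph{reduced function} is $h(y)=\min_zf(y,z)-f(0)$, the minimum being over small $z$. It is analytic and $h=O(|y|^3)$. If $x^*$ is not a local minimizer, then $m\ge1$ and $h\not\equiv0$.

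\begin{definition}[Relatively Strict Saddle]
A critical point $x^*$ of nullity $m$ is a relatively strict saddle if either $\lambda_1(x^*)<0$, or $x^*$ is not a local minimizer and has a neighborhood on which $f$ is analytic and \eqref{eq:rel} holds.
\end{definition}

We use Ostrowski's theorem: for symmetric $H$ and invertible $T$, the $i$th eigenvalue of $T^\top HT$ is that of $H$ times a number in $[\|T^{-1}\|^{-2},\|T\|^2]$. A change of variables alters the Hessian by a congruence and a term $O(|\nabla f|)$. Hence relative strictness is invariant under analytic changes of coordinates.

\emph{Definable} means globally subanalytic. Semialgebraic sets and analytic functions on compact boxes are definable, as is anything described from them by a first-order formula. We freely use analytic cell decomposition, definable choice, and the uniform bound on the number of monotone pieces in a definable family of one-variable functions \cite{vdDM}. We need two more facts.
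\begin{enumerate}
\item[(D1)] If $\delta$ is a definable function on an open set $\Omega\subset\R^j$, there is a closed definable $Z\supset\partial\Omega$ with $\dim Z<j$ such that, on $\Omega\setminus Z$, $\delta$ is analytic and $|\nabla\delta|\le C|\delta|/\dist(\cdot,Z)$. This follows by differentiating the normal form of the preparation theorem \cite{LR,Par} in each variable.
\item[(D2)] Up to a set of dimension less than $j$, a bounded definable subset of $\R^j$ is a finite union of sets $\{(u,s):u\in B,\ \psi_0(u)<s<\psi_1(u)\}$, each in its own orthonormal coordinates. Here $B$ is open and $\psi_0<\psi_1$ are definable $C^1$ functions with bounded gradients \cite{Kur92}.
\end{enumerate}

\begin{definition}[Tempered Function]
A definable function $\Theta(x,t)$ is tempered along $(x_k)$ if, for some $K$, its oscillation on the ball of radius $k^{-K}$ about $(x_k,k)$ tends to zero.
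\end{definition}

\section{Intuition}\label{sec:int}

For $f(x)=x^3/3$ and small $x_0>0$, we have $x_k\sim1/(\alpha k)$. The curvature $2x_k$ is positive, so neighboring runs move closer together and an interval converges to the saddle. Now take the monkey saddle $f(x,y)=x^3/3-xy^2$. On the positive $x$-axis the iterates are the same, but
\[
Dg(x_k,0)\approx\diag(1-2/k,\ 1+2/k).
\]
A vertical displacement is multiplied by about $\prod_{j\le k}(1+2/j)\asymp k^2$. The axis is therefore unstable, although $Dg$ is the identity at the limit. This suggests that negative curvature of order $1/k$ already matters.

Two obstacles stand in the way of a general statement. First, matrices that each expand some direction can have a contracting product. An example is $\diag(1+s,1-3s)$ and $\diag(1-3s,1+s)$ for small $s>0$. We must show that the shape of the Hessian settles down along a run. Second, two runs that begin to separate might later come together again, because the region where the Hessian has a given shape need not be convex. We cut that region into finitely many nearly convex pieces and show that each run eventually stays very close to one of them. Within one piece, separation cannot be undone.

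\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ be $C^2$ and assume \eqref{eq:N}. With probability one, if $x_k\to x^*$, then $\lambda_1(x^*)\ge0$ and $\lambda_d(x^*)\le2/\alpha$, and the following hold whenever $x^*$ is admissible.
\begin{enumerate}
\item[(i)] $\lambda_-(x_k)=O(k^{-1+\delta})$ for every $\delta>0$.
\item[(ii)] If $x^*$ has nullity $m$ and is not a local minimizer, then
\[
\liminf_k k\lambda_m(x_k)>0\qquad\text{and}\qquad
\frac{\lambda_-(x_k)+|\nabla f(x_k)|}{\lambda_m(x_k)}\to0 .
\]
\end{enumerate}
In particular, if $\nabla f$ is $L$-Lipschitz and $0<\alpha<1/L$, then
\[
\Pr\big(\lim_kx_k\text{ is a relatively strict saddle}\big)=0.
\]
For any other step size satisfying \eqref{eq:N}, the same holds after excluding non-strict saddles with $\lambda_d=2/\alpha$.
\end{theorem}

\begin{remark}
The exponents are optimal. Let $f(x,y)=x^p(1+y)$ with $p\ge3$ odd. Every run started near the origin with $x>0$ converges to a saddle on the line $x=0$, with first coordinate $\asymp k^{-1/(p-2)}$. For $x>0$ we have $\lambda_2\asymp x^{p-2}$, $|\nabla f|\asymp x^{p-1}$ and $\lambda_-\asymp x^p$. Thus $\lambda_-\asymp k^{-1-2/(p-2)}$ along these runs. Taking $p$ large shows that $-1$ cannot be lowered in (i). It also shows that neither term on the right of \eqref{eq:rel} can be replaced by a power of it with exponent less than one.
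\end{remark}

The first assertion of the theorem is known. It is a case of the following result.

\begin{theorem}[Theorem 2 of \cite{MB1}]
Let $g$ be a $C^1$ map satisfying \eqref{eq:N}. The initial points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set.
\end{theorem}

For (i) and (ii) we use three propositions, proved in the subsections below. The first says that a run settles down. The second is the classical center manifold reduction with asymptotic phase, in the form we need. The third is a variant of the nearly geodesic decompositions of Kurdyka and Orro \cite{KO}.

\begin{proposition}\label{prop:temp}
If $x_k$ converges to an admissible point and $\Theta$ is tempered along $(x_k)$, then $\Theta(x_k,k)$ has a limit in $[-\infty,\infty]$.
\end{proposition}

\begin{proposition}\label{prop:cm}
Let $0$ be admissible, with nullity $m\ge1$ and reduced function $h$. There are $C^2$ maps $\iota(y)=(y,\varphi(y))$ and $G(y)=y-V(y)$ near $0\in\R^m$, with $\iota(0)=0$ and $g\circ\iota=\iota\circ G$, such that the following hold on every sufficiently small ball $\cB$ about $0$.
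\begin{enumerate}
\item[(a)] $G$ is a diffeomorphism onto its image, and $V=(\alpha I+B)\nabla h$ for a $C^2$ matrix $B$ with $B(0)=0$.
\item[(b)] For $i\le m$, $\lambda_i(\iota(y))$ is the $i$th eigenvalue of $\nabla^2h(y)$ times a factor in $[1/2,2]$, plus $O(|\nabla h(y)|)$.
\item[(c)] There are a neighborhood $\cN$ of $0\in\R^d$ and a $C^1$ submersion $\pi:\cN\to\cB$ with $\pi(0)=0$, as follows. For $x_0\in\cN$, put $y_k=G^k(\pi(x_0))$. If $(x_k)$ stays in $\cN$, then $(y_k)$ stays in $\cB$. If $(y_k)$ stays in $\cB$, then $x_k-\iota(y_k)\to0$ exponentially fast.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:conv}
Let $A\subset\R^m$ be bounded and definable, and let $\epsilon>0$. Up to a set of dimension less than $m$, $A$ is a finite union of open definable subsets $\cC$ with this property. For $a,b\in\overline\cC$ and $\delta>0$, there is a Lipschitz path $\gamma:[0,1]\to\overline\cC$ from $a$ to $b$ with $\gamma((0,1))\subset\cC$ and $|\dot\gamma-(b-a)|\le\epsilon|b-a|+\delta$ almost everywhere.
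\end{proposition}

We also use the usual cone estimate. For a nonzero orthogonal projector $\Pi$, let $\cK(\Pi)=\{v:|v-\Pi v|\le|\Pi v|\}$. Suppose $T$ commutes with $\Pi$, with $|Tv|\ge(\mu+\gamma)|v|$ on the range of $\Pi$ and $|Tv|\le(\mu-\gamma)|v|$ on its kernel, where $\mu\ge\gamma>0$. For $v\in\cK(\Pi)$ we have $|v|\le2|\Pi v|$. So for any orthogonal projector $\Pi'$, the triangle inequality gives
\begin{equation}\label{eq:cone}
|v'-Tv|+\|\Pi'-\Pi\|\,|v'|\le\tfrac\gamma2|v|
\quad\Longrightarrow\quad
|\Pi'v'|\ge\mu|\Pi v|\ge|v'-\Pi'v'|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta x_k=x_{k+1}-x_k$. Every run with an admissible limit satisfies
\begin{equation}\label{eq:slow}
k^n\Delta^nx_k\to0\qquad\text{for all }n\ge1.
\end{equation}
Indeed, $\Delta^nx_k$ is an analytic function of $x_k$, so each coordinate of $k^n\Delta^nx_k$ has a limit by Proposition~\ref{prop:temp}. For $n=1$, a nonzero limit contradicts convergence of $x_k$. For $n>1$, summing over the tail shows that it contradicts the case $n-1$. In particular, $\nabla f(x_k)=o(1/k)$.

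\medskip\noindent\emph{Part (i).}
Fix a rational $\delta\in(0,1)$ and an integer $n>4/\delta$. The function $t^{1-\delta}\lambda_-(x)$ is tempered. It therefore suffices to show that the set $A$ of initial points with an admissible limit and with $\nu_k:=\lambda_-(x_k)\ge k^{-1+\delta}$ for all large $k$ is null. After splitting $A$ into countably many parts, we may assume that $|\Delta^nx_k|\le k^{-n}$ for $k\ge k_0$, with one $k_0$ for all of $A$.

Fix $x_0\in A$. The ratios $\lambda_i/\lambda_-$ are tempered, so they have limits in $[-1,\infty]$. Choose $\eta\in(0,1/3)$ so that no limit lies in $(-1,-1+3\eta)$. Let $\Pi(x)$ be the spectral projector for the indices with limit $-1$, and put $\Pi_k=\Pi(x_k)$. The spectral gap near $x_k$ is at least $\eta\nu_k$, so the entries of $t(\Pi(g(x))-\Pi(x))$ are tempered. Their limits vanish because $\Pi_k$ is bounded. Thus $\|\Pi_{k+1}-\Pi_k\|=o(1/k)=o(\nu_k)$.

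Let $x_0'\in A$ and $v_k=x_k'-x_k$. If $k$ is large and $|v_k|\le k^{-2}$, then $v_{k+1}=Dg(x_k)v_k+O(k^{-2}|v_k|)$. Apply \eqref{eq:cone} with $\mu=1+\alpha(1-3\eta/2)\nu_k$ and $\gamma=\alpha\eta\nu_k/2$. We obtain $k_1\ge k_0$, depending only on $x_0$, such that for $k\ge k_1$,
\[
v_k\in\cK(\Pi_k),\ \ |v_k|\le k^{-2}
\quad\Longrightarrow\quad
v_{k+1}\in\cK(\Pi_{k+1}),\ \ |\Pi_{k+1}v_{k+1}|\ge(1+\alpha\nu_k/2)|\Pi_kv_k|.
\]
Suppose $v_{k_1}\in\cK(\Pi_{k_1})$ is nonzero. Then there is a first $k\ge k_1$ with $|v_k|>k^{-2}$, and this $k$ tends to infinity as $|v_{k_1}|\to0$. Put $l=\lceil k^{1-\delta/2}\rceil$. For large $k$, the growth just proved gives $|v_{k-jl}|\le2e^{-ck^{\delta/2}}|v_k|$ for $1\le j\le n$. Hence the $n$th difference with step $l$,
\[
\sum_{j=0}^n(-1)^j\binom nj v_{k-jl},
\]
has norm at least $k^{-2}/2$. But it is a sum of $l^n$ terms $\Delta^nv_i$ with $i\ge k/2$, so its norm is $O(k^{-n\delta/2})=o(k^{-2})$. This is a contradiction when $|v_{k_1}|$ is small enough.

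Group the points of $A$ by their value of $k_1$, and consider the image of one group under $g^{k_1}$. Each point of the image is the vertex of a truncated solid cone containing no other point of the image. By the Lebesgue density theorem for outer measure, the image is null. By \eqref{eq:N}, so is $A$.

\medskip\noindent\emph{Part (ii).}
Fix $m$ and a rational $\eta\in(0,1)$. Around each admissible non-minimizer of nullity $m$, apply Proposition~\ref{prop:cm} and put $\rho(y)=\|\nabla^2h(y)\|$. Take $\epsilon>0$ small in terms of $\eta$ and this center. Then take $\cB$ so small that $\|B\|\le\epsilon$ and $\alpha\rho\le1/2$ on its closure. Countably many of the neighborhoods $\cN$ cover all these centers. By \eqref{eq:N}, it suffices to consider runs that stay in one $\cN$ and have an admissible limit there.

The fixed points of $G$ are the zeros of the nonzero analytic map $\nabla h$, so they form a null set. Since $\pi$ is a submersion and $G$ is injective, almost surely $V(y_k)\ne0$ for every $k$. Also, $y_k$ is exponentially close to the $y$-coordinate of $x_k$. So Proposition~\ref{prop:temp} applies to tempered functions of $(y_k,k)$, and $V(y_k)=o(1/k)$ by \eqref{eq:slow}.

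The limit of $k\rho(y_k)$ is positive or infinite. Otherwise the inequality
\[
|V(y_{k+1})|\ge\big(1-C\rho(y_k)-C|V(y_k)|\big)|V(y_k)|
\]
would give $|V(y_k)|\ge k^{-o(1)}$. By Proposition~\ref{prop:cm}(b), $\Lambda_k:=\max_{i\le m}|\lambda_i(x_k)|$ satisfies $\Lambda_k\ge(1/2-o(1))\rho(y_k)\ge c/k$. Since $\eta$ is arbitrary, it remains to show that $\limsup\lambda_-(x_k)/\Lambda_k>5\eta$ has probability zero.

On this event, $\nabla^2h(y_k)$ has an eigenvalue at most $-\eta\rho(y_k)$ infinitely often. Let $M$ range over a finite $\epsilon/2$-net of the symmetric matrices of norm one with an eigenvalue at most $-\eta$. Apply Proposition~\ref{prop:conv} to each open set
\[
\{y\in\cB:\ |\nabla h|<\epsilon\rho,\ \ \|\nabla^2h-\rho M\|<\epsilon\rho\}.
\]
For one of the finitely many pieces $\cC$, we have $y_k\in\overline\cC$ infinitely often. Since $t^6\dist(y,\cC)$ is tempered, there is a $k_0$, which we may take large, with
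\begin{equation}\label{eq:near}
\dist(y_k,\cC)\le k^{-6},\qquad\rho(y_k)\ge k^{-2}\qquad(k\ge k_0).
\end{equation}

On $\overline\cC$ we have $DV=\alpha\rho\,(M+O(\epsilon))$, and $\rho>0$ on $\cC$. Integrating along the path of Proposition~\ref{prop:conv} gives, for distinct $a,b\in\overline\cC$,
\begin{equation}\label{eq:sec}
V(b)-V(a)=s\big(M(b-a)+O(\epsilon|b-a|)\big),\qquad0<s\le\tfrac12,
\end{equation}
with $s=\alpha\int_0^1\rho(\gamma)$. The same relation holds for distinct points $a=y_k$, $b=y_k'$ of two orbits satisfying \eqref{eq:near}. To see this, let $\bar a,\bar b$ be nearest points of $\overline\cC$. If $|b-a|\le k^{-3}$, then $DV=\alpha\rho(\bar a)(M+O(\epsilon+1/k))$ on the segment $[a,b]$, and we integrate along it. Otherwise apply \eqref{eq:sec} to $\bar a,\bar b$. An initial part of their path, of length $k^{-3}/2$, has $\rho\ge k^{-2}/2$. Hence $s|b-a|\ge ck^{-5}$, and the $O(k^{-6})$ error from moving the endpoints is absorbed.

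The matrix $M$ has no eigenvalue in some open subinterval of $[-\eta,0]$ of length $\eta/m$. Let $\Pi\ne0$ be the spectral projector for the eigenvalues below that interval. For small $\epsilon$, \eqref{eq:sec} lets us apply \eqref{eq:cone} with $T=I-sM$, $\Pi'=\Pi$, $\gamma=s\eta/(2m)$ and some $\mu>1$.

Suppose two convergent orbits satisfy \eqref{eq:near}, and $v_k=y_k'-y_k$ is a nonzero vector of $\cK(\Pi)$ at $k=k_0$. Then $v_k$ stays in the cone and $|\Pi v_k|$ increases. The limits are therefore distinct fixed points $a,b\in\overline\cC$ with $b-a\in\cK(\Pi)$. Applying \eqref{eq:sec} and \eqref{eq:cone} to them gives $|\Pi(b-a)|>|\Pi(b-a)|$, which is absurd. So the possible values of $y_{k_0}$ lie on a Lipschitz graph over $\ker\Pi$, a null set. Its preimage under $G^{k_0}\circ\pi$ is null, and all our choices range over countable sets. This proves (ii).

Finally, (ii) is incompatible with \eqref{eq:rel}, which gives the last two assertions.
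\end{proof}

\subsection{Proof of Proposition~\ref{prop:temp}}

Notation introduced in this subsection is local to it. We first reduce the proposition to a statement about approximate gradient curves.

\begin{proposition}\label{prop:flow}
Let $F$ be analytic near $0\in\R^n$, and let $K,Q$ be positive integers. Let $x(t)\ne0$ be a continuous, piecewise $C^1$ curve tending to $0$ as $t\to\infty$, with
\[
\dot x=-\nabla F(x)+O(|x|^{K+Q}),\qquad\int^\infty|x|^Q\,dt<\infty.
\]
Then $\min\{1,\dist(x(t),A)/|x(t)|^K\}$ converges for every definable set $A$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:temp}]
Place the limit at $0$. Near it, each step decreases $f$ by at least $c|\nabla f|^2$. The \L{}ojasiewicz inequality then gives $x_k=O(k^{-\beta})$ for some $\beta\in(0,1]$; see \cite{AMA} and \cite[Section 4.2]{LSJR}.

Since $I-S$ is invertible, we can solve degree by degree for formal power series $\iota(y)=(y,\varphi(y))$ and $G=y-V$, with $\varphi,V=O(|y|^2)$ and $g\circ\iota=\iota\circ G$. We claim that $G$ is formally the time-one map of $-A\nabla\hat f$, where $\hat f=f\circ\iota$ and $A$ is a \emph{symmetric} matrix with $A(0)=\alpha I$.

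Let $J$ be the ideal generated by the components of $V$, and let $\Gamma=D\iota^\top D\iota$. The identity $\alpha\nabla f\circ\iota=\iota(y)-\iota(y-V)$ gives $\alpha\nabla\hat f\equiv\Gamma V$ modulo $J^2$. So the components of $\nabla\hat f$ also generate $J$, and $DV\equiv\alpha\Gamma^{-1}\nabla^2\hat f$ modulo $J$.

Put $\mathcal D\psi=\psi\circ G-\psi$. This operator raises orders, and $G$ is the time-one map of the formal field $X=\log(1+\mathcal D)y$. Moreover, $\mathcal D$ preserves $J^2$, and $\mathcal D(MV)\equiv-M(DV)V$ modulo $J^2$ for every matrix $M$ of series. Ideals of formal power series are closed, so
\[
X\equiv-\sum_{i\ge1}\frac1i(DV)^{i-1}V\equiv-A_0\nabla\hat f\pmod{J^2},
\qquad A_0=\sum_{i\ge1}\frac{\alpha^i}{i}(\Gamma^{-1}\nabla^2\hat f)^{i-1}\Gamma^{-1}.
\]
The matrix $A_0$ is symmetric. The remainder has components $\sum_{j,l}b_{ijl}\,\partial_j\hat f\,\partial_l\hat f$ with $b_{ijl}=b_{ilj}$. It equals $A_1\nabla\hat f$ for the symmetric matrix $(A_1)_{ij}=\sum_l(b_{ijl}+b_{jil}-b_{lij})\partial_l\hat f$. The claim follows with $A=A_0-A_1$.

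Truncate $\varphi,A,\hat f$ at a large degree $q$, and write $x_k=(y_k,z_k)$. The quantity $w_k=z_k-\varphi_q(y_k)$ eventually satisfies $|w_{k+1}|\le b|w_k|+Ck^{-\beta q}$ with $b<1$. So $w_k=O(k^{-\beta q})$. Hence $y_{k+1}$ differs by $O(k^{-\beta q})$ from the time-one image of $y_k$ under $-A_q\nabla\hat f_q$. Adding this error linearly along each unit piece of flow gives a curve with $Y(k)=y_k$ and $\dot Y=-A_q\nabla\hat f_q(Y)+O(t^{-\beta q})$.

By the Janet--Cartan theorem \cite[Chapter 1]{HH}, the analytic metric $A_q^{-1}$ has a local analytic isometric embedding $\mathcal E$ into a Euclidean space, with $\mathcal E(0)=0$. Extend $\hat f_q$ from its image to be constant along normal directions. Add one coordinate $s$ with potential $s^3/3$, and call the sum $F$. The curve $x(t)=(\mathcal E(Y(t)),1/t)$ satisfies $1/t\le|x(t)|\le Ct^{-\beta}$. It meets the hypotheses of Proposition~\ref{prop:flow} with $Q=\lceil2/\beta\rceil$ and any $K$, once $\beta q\ge K+Q$.

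Given $a\in\R$, consider the two sets of points $(\mathcal E(y),1/t)$ on which $\Theta((y,\varphi_q(y)),t)$ is respectively at least $a$ and at most $a$. They cover the tail of the curve, so for one of them the limit in Proposition~\ref{prop:flow} is zero. Then $(x_k,k)$ is within $O(k^{2-\beta K})$ of a point satisfying the corresponding inequality. For $K$ large, temperedness gives $\liminf\Theta(x_k,k)\ge a$ or $\limsup\Theta(x_k,k)\le a$. As $a$ is arbitrary, the limit exists.
\end{proof}

To prove Proposition~\ref{prop:flow}, we view the curve from a moving center $y$ at a moving scale $\ell$. We may assume $|F|<1$.

A \emph{frame} consists of a definable analytic manifold $\Sigma\subset\R^n\times(0,\infty)$, with points $p=(y,\ell)$, and an ultrafilter of definable subsets of $\Sigma$, called \emph{large} sets. Large sets must have full dimension. Limits and the symbols $O,o$ are taken along the ultrafilter, and we require
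\begin{equation}\label{eq:frame}
p\to0,\qquad|p|^K=O(\ell),\qquad\ell|\nabla\delta|=O(|\delta|)\ \text{ for every definable }\delta:\Sigma\to\R.
\end{equation}
Every definable function has a limit in $[-\infty,\infty]$, and is analytic and of constant sign on a large open set. Applying \eqref{eq:frame} to $\Theta-\lim\Theta$ shows that
\begin{equation}\label{eq:small}
\ell\,\|d\Theta\|\to0\quad\text{for every bounded definable map }\Theta\text{ on }\Sigma.
\end{equation}

\begin{lemma}\label{lem:param}
Let $W$ be a definable set of pairs $(p,\xi)$, where $p\in\Sigma$ and $\xi$ lies in a sphere or a bounded interval. Let $u$ be definable, bounded on $W$ and $C^1$ near $W$. There is a bounded definable map $\Theta$ on $\Sigma$ such that, at the points of $W$ over a large set,
\[
|d_pu(\tau)|\le(1+|\nabla_\xi u|)\,|d\Theta(\tau)|\qquad\text{for all }\tau\in T_p\Sigma.
\]
\end{lemma}

\begin{proof}
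Let $A_p$ be the set of covectors $d_pu/(1+|\nabla_\xi u|)$ at points of $W$ over $p$. Along a definable section $\xi(p)$ of $W$, the chain rule gives the desired inequality with $\Theta_\xi(p)=(u(p,\xi(p)),\xi(p))$, off a lower-dimensional set.

Suppose $A_p$ is unbounded on a large set. Choose a definable family of sections $\xi_M$ whose covectors have norm at least $M$. Then $\|d\Theta_{\xi_M}\|\ge M$ almost everywhere in a fixed coordinate box. But the components of these maps are uniformly bounded and have boundedly many monotone pieces on coordinate lines. Their derivatives are therefore bounded in $L^1$, a contradiction.

So $A_p$ is bounded on a large set. Choose definably a basis of its span, consisting of elements of $A_p$ and having at least half the supremal volume. By Cramer's rule, every element of $A_p$ has coefficients of modulus at most $2$ in this basis. Concatenate the corresponding maps $\Theta_\xi$ and multiply by a constant.
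\end{proof}

Let $\sigma(w)=(2w,|w|^2-1)/(1+|w|^2)$ be inverse stereographic projection. We say that the curve \emph{follows} the frame on a time interval, with bound $R$, if there are continuous, piecewise $C^1$ functions $p(t)=(y,\ell)\in\Sigma$ and $w(t)\in\R^n$ with
\[
x=y+\ell w,\qquad|w|\le R,\qquad|p|\le2|x|,\qquad\sigma(w)\perp T_p\Sigma.
\]
The last condition says that $x$ is the endpoint of a geodesic normal to $\Sigma$ in the half-space model of hyperbolic space. It makes the motion of $w$ a gradient motion up to controllable errors.

\begin{lemma}\label{lem:control}
Given a frame and $R$, there are a large set $\Omega$, definable functions $b_1<\dots<b_J$ and $a_0,\dots,a_J$ on $\Omega$, a bounded definable map $\Theta'$, and a bounded definable function $U(p,v)$, nondecreasing in $v$, with the following property. If the curve follows the frame on $I=[t_1,t_2]$ with bound $R$ and with $p(t)\in\Omega$, then its \emph{band} $i(t)=\#\{l:b_l(p)<F(x)\}$ is nonincreasing. Moreover, with $u(t)=U(p(t),F(x(t)))$,
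\begin{equation}\label{eq:control}
\int_I\Big(|\dot w|+\frac{|\dot p+\nabla a_{i(t)}(p)|}{\ell}\Big)dt
\le u(t_1)-u(t_2)+C\osc_I\Theta'(p)+C\int_I|x|^Qdt,
\end{equation}
where $C$ does not depend on $I$.
\end{lemma}

\begin{proof}
We shrink the large set finitely many times without further mention.

\emph{Step 1: equations of motion.} Let the columns of $E(p)$ be a definable orthonormal basis of the normal space of $\Sigma$. Write $\sigma(w)=E(p)\xi$ with $\xi$ a unit vector. On the compact fibers $|w|\le R$, set
\[
\Phi(p,\xi)=F(y+\ell w),\qquad\omega=|\nabla_\xi\Phi|/\ell^2,\qquad\tilde\ell=\ell(1+|w|^2)/2 .
\]
We have $D\sigma(w)=2O_w/(1+|w|^2)$, where
\[
O_wa=\Big(a-\frac{2\langle w,a\rangle}{1+|w|^2}w,\ \frac{2\langle w,a\rangle}{1+|w|^2}\Big)
\]
is an isometry onto $\sigma(w)^\perp$. The relation $dp\perp\sigma(w)$ reads $2\langle w,dy+w\,d\ell\rangle=(1+|w|^2)d\ell$. Hence $O_w(dy+w\,d\ell)=dp$, and
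\begin{equation}\label{eq:tube}
O_w\,dx=dp+\tilde\ell\,(dE\,\xi+E\,d\xi).
\end{equation}
Split $O_w\nabla F(x)=Z_T+Z_N$ into parts tangent and normal to $\Sigma$. By \eqref{eq:tube}, $\nabla_\xi\Phi=\tilde\ell E^\top Z_N$, so $|Z_N|=O(\ell\omega)$. The error in the equation for $x$ is $O(\ell|p|^Q)$. Thus the normal part of \eqref{eq:tube} along the curve gives
\begin{equation}\label{eq:xi}
\dot\xi=-\nabla_\xi\Phi/\tilde\ell^2+O(|\dot E|+|p|^Q),
\end{equation}
and the tangent part gives $\dot p=-Z_T+\ell\,O(|\dot E|+|p|^Q)$. By \eqref{eq:tube} and symmetry of the second fundamental form,
\[
d_p\Phi(\tau)=\langle Z_T,\tau\rangle+\tilde\ell\langle dE(Z_T)\xi,\tau\rangle+\tilde\ell\langle Z_N,dE(\tau)\xi\rangle .
\]
By \eqref{eq:small}, $dE(Z_T)=O(|\dot E|+|p|^Q)$ and the last term is $o(\ell\omega|\tau|)$. Therefore
\begin{equation}\label{eq:p}
\dot p=-\nabla_p\Phi+\ell\,O(\omega+|\dot E|+|p|^Q).
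\end{equation}

\emph{Step 2: finitely many reference levels.} For each value $v$ of $\Phi(p,\cdot)$, choose definably a point $\xi(p,v)$ minimizing $|\nabla_\xi\Phi|$ on that level. Put
\[
U^0(p,v)=v+\int_{-1}^v\|\partial_v\xi(p,v')\|_1\,dv'\qquad(|v|\le1),
\]
with integrand zero where it is undefined. The integral is a sum of boundedly many increments of coordinates of $\xi$. So $U^0$ is bounded and definable, and it is continuous and strictly increasing in $v$.

Choose definable functions $-1=c_0<\dots<c_q=1$ such that, between consecutive graphs, $U^0$ is analytic, $\partial_vU^0$ is monotone in $v$, and $\xi(p,v)$ is analytic or undefined. Differentiating $\Phi(p,\xi(p,v))=v$ shows that $u^0=U^0(p,\Phi)$ satisfies $|\nabla_\xi u^0|\ge1$ off the levels $c_l$. Monotonicity and boundedness give $\partial_vU^0\cdot\min_l|v-c_l|\le C$. Thus, whenever $c_l$ is a reference level nearest to $\Phi$,
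\begin{equation}\label{eq:loj}
|\Phi-c_l|\le C|\nabla_\xi\Phi|.
\end{equation}
On the set defined by \eqref{eq:loj} we also have
\begin{equation}\label{eq:branch}
|\nabla_p\Phi-\nabla c_l|\le C\ell(\omega+|p|^Q).
\end{equation}
To prove this, choose a definable section $\xi(p)$ of that set maximizing the ratio of the two sides. Put $\delta(p)=\Phi(p,\xi(p))-c_l(p)$. Then $d_p\Phi-dc_l=d\delta-\langle\nabla_\xi\Phi,d\xi\rangle$. This is $O(\ell\omega)$ by \eqref{eq:frame}, \eqref{eq:small} and \eqref{eq:loj}.

\emph{Step 3: barriers.} For any definable $b(p)$, apply Lemma~\ref{lem:param} to $(\Phi-b)/|\nabla_\xi\Phi|$ on $\{\Phi=b,\ \omega>0\}$. With \eqref{eq:xi}, this gives a bounded definable $\Theta_b$ such that, on that set,
\begin{equation}\label{eq:level}
\frac{d}{dt}(\Phi-b)\le|\nabla_\xi\Phi|\big(-c\omega+C|\dot\Theta_b|+C|p|^Q\big).
\end{equation}
Let $\Theta$ consist of $E$, the maps $\Theta_b$ for all midpoints $b=(c_l+c_{l+1})/2$, and the map given by Lemma~\ref{lem:param} for $u^0$ off the reference levels. Put $\kappa_l=|d\Theta(\nabla c_l)|+|p|^Q$. Suppose $c_l$ is nearest to $\Phi$. Apply $d\Theta$ to \eqref{eq:p}, use \eqref{eq:small} and \eqref{eq:branch}, and absorb $o(|\dot E|)$ into $|\dot\Theta|$. We get
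\begin{equation}\label{eq:band}
|\dot\Theta|\le C\kappa_l+o(\omega),\qquad\dot p=-\nabla c_l+\ell\,O(\omega+\kappa_l).
\end{equation}

Let $\gamma_l=(c_{l+1}-c_l)/\ell^2$. Call the midpoint of $c_l$ and $c_{l+1}$ a barrier if $\gamma_l/\kappa_l\to\infty$, and let $b_1<\dots<b_J$ be the barriers. On a barrier, \eqref{eq:loj} gives $\omega\ge c\gamma_l$. So the right side of \eqref{eq:level} is negative, and the band cannot increase.

At any other midpoint, $\gamma_l=O(\kappa_l)$. Then \eqref{eq:frame} gives $\nabla c_{l+1}-\nabla c_l=O(\ell\kappa_l)$, and \eqref{eq:small} gives $\kappa_{l+1}/\kappa_l\to1$. Hence \eqref{eq:band} holds throughout band $i$ with one fixed index $l$. For that index write $a_i=c_l$ and $\kappa=\kappa_l$.

\emph{Step 4: the control function.} Define $U(p,-1)=0$ and
\[
\partial_vU=\min\{\partial_vU^0,\ 1/(\ell^2\kappa)\},
\]
using the $\kappa$ of the band containing $v$. The minimum switches boundedly often, so $U$ is bounded and definable. We can write $U=\chi(p,U^0)$, where $\chi$ is nondecreasing and $1$-Lipschitz in its second argument. Let $v=e_l(p)$ be finitely many graphs, including the reference levels, off which $U$ is analytic. Lemma~\ref{lem:param} bounds $d_pU$ locally off these graphs, and $U(p,e_l(p))$ is analytic on a large set. So $U$ is locally Lipschitz there.

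Let $\Theta'$ consist of $\Theta$, the map given by Lemma~\ref{lem:param} for $\chi$, the maps $\Theta_{e_l}$, and the functions $U(p,e_l(p))$. Off the graphs, $u=\chi(p,u^0)$ satisfies
\[
\dot u\le C|\dot\Theta'|+|\nabla_\xi u|(-c\omega+C\kappa),
\qquad\min(1,\omega/\kappa)\le|\nabla_\xi u|\le\omega/\kappa,
\]
by \eqref{eq:xi}, \eqref{eq:band} and the choice of $\Theta$. Treating separately the cases where $\omega/\kappa$ is above and below a large constant, we obtain
\begin{equation}\label{eq:du}
\dot u\le-c\omega+C(\kappa+|\dot\Theta'|).
\end{equation}
At almost every time with $\Phi=e_l$, the derivative of $\Phi-e_l$ vanishes and $|\dot u|\le|\dot\Theta'|$. By \eqref{eq:level}, $\omega\le C(\kappa+|\dot\Theta'|)$ at those times. So \eqref{eq:du} holds almost everywhere.

In band $i$, put $\kappa'=\|d\Theta'(\nabla a_i)\|_1+|p|^Q\ge\kappa$. By \eqref{eq:small} and \eqref{eq:band},
\[
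\dot\Theta'=-d\Theta'(\nabla a_i)+o(\omega+\kappa').
\]
The components of $d\Theta'(\nabla a_i)$ have constant signs. So a signed sum $\theta_i$ of the components of $\Theta'$ satisfies $\dot\theta_i=-\kappa'+|p|^Q+o(\omega+\kappa')$. For a large constant $C_1$, it follows that
\[
\frac d{dt}(u+C_1\theta_i)\le-c(\omega+\kappa')+C_1|p|^Q.
\]
The integrand in \eqref{eq:control} is $O(\omega+\kappa')$ by \eqref{eq:xi} and \eqref{eq:band}. Integrate over the at most $J+1$ intervals of constant band, and multiply $U$ by a constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
For a nonempty compact definable set $X$, put $s_X(x)=\dist(x,X)+|x|^K$. Call a bounded definable function $\Theta$ \emph{$X$-regular} if $|\Theta(a)-\Theta(b)|\le C|a-b|/s_X(a)$ for all nonzero $a,b$ near $0$. Call $X$ \emph{good} if every $X$-regular function converges along $x(t)$. We prove by induction on $j=\dim X$ that every $X$ is good. Taking $X$ to be a ball about $0$ then gives the proposition. Sets not containing $0$ are clearly good.

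We use two observations.
\begin{enumerate}
\item[(O1)] Let $X'\subset X$ be good. The ratio $s_X/s_{X'}$ is $X'$-regular, so it converges. If the limit is positive, then $X$ is good, because $\Theta s_X/s_{X'}$ is $X'$-regular whenever $\Theta$ is $X$-regular. In particular, a finite union of good sets is good, since the largest of the corresponding ratios is always one.
\item[(O2)] Suppose the curve eventually follows a frame with a fixed bound, $\ell=O(s_X(x))$, and $p(t)$ eventually lies in each large set. Then $X$ is good. Indeed, $w$ converges to some $w_\infty$ by \eqref{eq:control}. For $X$-regular $\Theta$, we get $\Theta(x)-\Theta(y+\ell w_\infty)\to0$, and the second term is a bounded definable function of $p$.
\end{enumerate}
The set $\{0\}$ is good by (O2), with $\Sigma=\{0\}\times(0,\infty)$, $\ell=|x|$, and large sets those containing all small $\ell$. With (O1), this settles $j=0$.

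Let $j\ge1$. Partition $X$ according to its tangent planes. By (O1), we may assume that $X$ contains $0$ and is the closure of the graph of an analytic definable map with bounded derivative over an open subset of $\R^j$. Write $s=s_X(x(t))$, let $y(t)$ be a point of $X$ nearest to $x(t)$, and put $r=|x-y|$. By (O1) and induction, we may also assume that
\begin{equation}\label{eq:gen}
s=o(\dist(y,X'))\quad\text{for every closed definable }X'\subset X\text{ with }\dim X'<j.
\end{equation}
In particular, $|y|\sim|x|$. By (D1), for a suitable $X'$, the set $X$ is a graph with curvature $O(1/\dist(y,X'))$ within distance $c\dist(y,X')$ of $y$. So $y(t)$ is eventually unique, continuous and piecewise $C^1$. It eventually avoids each lower-dimensional definable set. Hence it eventually stays inside or outside each definable subset of $X$, and every definable function of $y(t)$ has a limit in $[-\infty,\infty]$.

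\emph{Inner frames.} Let $\phi$ be a definable function on $X$ with $\phi(y)\ge c|y|^K$ along $y(t)$ and $\limsup s/\phi(y)>0$. For each $X'$ as in \eqref{eq:gen}, the limit of $\phi/\dist(y,X')$ must be zero. By (D1), the graph of $\phi$ is a frame, the large sets being those that eventually contain $(y(t),\phi(y(t)))$.

The curve follows this frame on late intervals where $r/\phi(y)$ is at most a fixed constant. Indeed, the required center $y'\in X$ must solve
\[
2\operatorname{proj}_{T_{y'}X}w+(|w|^2-1)\nabla\phi(y')=0,\qquad w=(x-y')/\phi(y').
\]
Rescale about $y$ so that $\phi(y)=1$. By (D1), on bounded sets $X$ tends to a plane and $\phi$ tends to $1$, both in $C^2$. The implicit function theorem gives a unique nearby solution, with $y'=y+o(\phi)$ and $|w|=r/\phi(y)+o(1)$. The point $(y',\phi(y'))$ eventually lies in each large set. Note that $y'=y$ when $r=\phi(y)$.

\emph{Case 1: some positive definable $\phi$ has $0<\limsup s/\phi(y)<\infty$.} Then the curve eventually follows the inner frame of $\phi$, and $w$ converges by \eqref{eq:control}. Hence $s/\phi=|w|+|y|^K/\phi+o(1)$ has a positive limit, and (O2) applies.

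\emph{Case 2: there is no such $\phi$.} Call a positive definable $\phi$ \emph{low} if $\limsup s/\phi(y)=\infty$, and \emph{high} if $s/\phi(y)\to0$. Every $\phi$ is one or the other. Both classes are closed under positive multiples and finite maxima and minima. The ratio of a low function to a high one tends to zero. The function $|y|^K$ is low, and the distances in \eqref{eq:gen} are high.

Call a definable subset of $X\times(0,\infty)$ large if it contains a set
\[
\{(y,\ell):y\in\Omega_0,\ \phi_1(y)<\ell<\phi_2(y)\},
\]
where $\phi_1$ is low, $\phi_2$ is high, and the definable set $\Omega_0$ eventually contains $y(t)$. By cell decomposition, this is an ultrafilter. A lower-dimensional set lies in the union of some $X'\times(0,\infty)$ and finitely many graphs $\ell=\phi(y)$. Along the ultrafilter, $\ell=o(\dist(y,X'))$, each ratio $\ell/\phi$ tends to $0$ or $\infty$, and each $\phi$ varies by a factor $1+o(1)$ within distance $\ell$. So the distance to that set is at least $c\ell$, and (D1) gives \eqref{eq:frame}. We call this the \emph{outer frame}. At late times with $r>0$, the curve follows it with $p=(y,r)$ and $|w|=1$.

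By (O2), it remains to show that $r>\phi(y)$ eventually, for every low $\phi$. Apply Lemma~\ref{lem:control} to the outer frame. Increase $\phi$, keeping it low, so that $\phi\ge|y|^K$ and so that $(y,r)\in\Omega$ at all late times with $r\ge\phi/2$. Then $\limsup r/\phi=\infty$. So it suffices to show that the set $\mathcal T$ of times with $r=\phi(y)$ is bounded. Suppose it is not.

We first claim that the outer band is eventually nonincreasing on $\mathcal T$. It cannot increase while $r\ge\phi/2$. So consider a late interval $[t_1,t_2]$, with endpoints in $\mathcal T$, on which $r\le\phi$ and $r$ reaches $\phi/2$. Suppose the band is larger at $t_2$ than at $t_1$. For some outer barrier $b$, the function $\bar b(y)=b(y,\phi(y))$ then satisfies $F\le\bar b$ at $t_1$ and $F>\bar b$ at $t_2$. Apply \eqref{eq:control} in the inner frame of $\phi$. There $U$ is nondecreasing in $v$, $U(p,\bar b)$ has a limit, and $y'=y$ at both endpoints. Hence the right side of \eqref{eq:control} is at most $o(1)$. The left side is at least $1/2$, a contradiction. This proves the claim.

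Consequently the outer band is eventually a constant $i$ on $\mathcal T$, and thus at all late times with $r\ge\phi$. At those times, $r|\nabla\log(r/\phi)|\le2$ by (D1), so
\[
\frac d{dt}\log\frac r\phi=\psi(y,r)+O\Big(\frac{|\dot p+\nabla a_i|}{r}\Big),
\qquad\psi=-\Big\langle\nabla\log\frac r\phi,\nabla a_i\Big\rangle .
\]
By \eqref{eq:control}, the error term has integral at most a fixed $C_2$ over any late interval with $r\ge\phi$. The function $\psi$ is definable, so its sign is constant between finitely many graphs $r=\theta_l(y)$. Choose $R_0>1$ above every finite limit of $\theta_l/\phi$, and put $R_1=R_0e^{C_2+1}$. At late times $\psi$ has one sign on $R_0\phi\le r\le R_1\phi$. So the curve cannot cross this shell in both directions. But it does so infinitely often, since $\mathcal T$ is unbounded and $\limsup r/\phi=\infty$. This contradiction completes the induction.
\end{proof}

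\subsection{Proof of Proposition~\ref{prop:cm}}

The center manifold theorem \cite[Section 2]{MM} gives a $C^4$ map $\varphi$ with $\varphi(0)=0$ and $D\varphi(0)=0$ whose graph is locally invariant under $g$. Put $V=\alpha\nabla_yf\circ\iota$, so that $DG(0)=I$. Let $\zeta(y)$ minimize $f(y,\cdot)$. Invariance and the fundamental theorem of calculus give $C^2$ matrices with
\[
\alpha\nabla_zf\circ\iota=\varphi-\varphi\circ G=B_1V,\qquad
\nabla_zf\circ\iota=B_2(\varphi-\zeta),\qquad
V/\alpha-\nabla h=B_3(\varphi-\zeta).
\]
Here $B_1(0)=0$ and $B_2$ is invertible. Eliminating $\varphi-\zeta$ proves (a), and shows that $\varphi-\zeta=O(|\nabla h|)$. The Hessian of $f$ at $(y,\zeta(y))$ is congruent to $\diag(\nabla^2h,\nabla_z^2f)$ by a matrix close to $I$. Ostrowski's theorem gives (b).

For (c), use coordinates $(y,w)$ with $w=z-\varphi(y)$, and cut off the nonlinear part of $g$ outside a small ball. The modified map preserves $\{w=0\}$, restricts there to a global diffeomorphism $G$, and has bounded second derivatives. We can arrange $\|Dg\|,\|DG^{-1}\|\le\Lambda$ and $\|\partial_wg_w\|\le b$, where $\Lambda>1$, $b>0$ and $b\Lambda^3<1$.

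Write $(Y_k,w_k)=g^k(y,w)$ and $e_k=Y_{k+1}-G(Y_k)$. For $|w|\le1$, we have $|w_k|\le b^k|w|$ and $\|Dw_{k+1}\|\le b\|Dw_k\|+C(b\Lambda)^k$. With the chain rule, this gives
\[
|e_k|\le Cb^k|w|,\qquad\|De_k\|\le C(b\Lambda)^k,\qquad\|D^2G^{-k}\|\le C\Lambda^{2k}.
\]
Put $\pi_k=G^{-k}(Y_k)$. Then $\pi_{k+1}-\pi_k=G^{-k-1}(G(Y_k)+e_k)-G^{-k-1}(G(Y_k))$ has $C^1$ norm $O((b\Lambda^3)^k)$. So $\pi_k$ converges to a $C^1$ map $\pi$ with $\pi\circ g=G\circ\pi$ and $|\pi(y,w)-y|\le C|w|$. Since $\pi(y,0)=y$, it is a submersion near $0$. Finally, $|G^k\pi(y,w)-Y_k|+|w_k|\le Cb^k|w|$. Choose $\cB$ small, and then $\cN\subset\pi^{-1}(\cB)$ small. The orbits in (c) then stay where $g$ was not modified. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}

We use induction on $m$, the case $m=0$ being trivial. By (D2), assume that $A$ lies between two graphs $\psi_0<\psi_1$ over $B$. Split $B$ into sets on which both gradients vary by at most $\epsilon'$, and apply the inductive hypothesis to each with $\epsilon'$. Let $\cC$ be the part of $A$ over one resulting piece. The path property makes $\psi_0,\psi_1$ Lipschitz on that piece, so they extend to its closure.

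Given $a,b\in\overline\cC$, join their projections by a path $u(t)$ from the inductive hypothesis, with a small $\delta'$. Put
\[
q_0=\psi_0(u)+\delta't(1-t)(\psi_1-\psi_0)(u),\qquad
q_1=\psi_1(u)-\delta't(1-t)(\psi_1-\psi_0)(u).
\]
Each $\dot q_i$ is within $C(\epsilon'|b-a|+\delta')$ of a constant. Let $l(t)$ interpolate linearly between the last coordinates of $a$ and $b$, and set $\gamma=(u,\operatorname{median}(q_0,l,q_1))$. On a maximal interval where the median differs from $l$, it equals one $q_i$, which agrees with $l$ at both ends. So $|\dot q_i-\dot l|\le C(\epsilon'|b-a|+\delta')$ there. The constant $C$ depends only on the original cell, and it suffices to take $\epsilon'$ and $\delta'$ small. \qed

\subsection{Further consequences of Theorem~\ref{thm:main}}

An analytic saddle is relatively strict if $\tr(A(x)\nabla^2f(x))\le C|\nabla f(x)|$ near it, for some matrices $I\preceq A(x)\preceq CI$. A critical point is also relatively strict if, in some analytic coordinates $(v,u)$, $f$ is $|v|^2$ plus a nonconstant harmonic function of $u$. The second form is the one that occurs in linear networks.

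\begin{corollary}\label{cor:net}
Let $f(W)=\frac12\|W_N\cdots W_1X-Y\|_F^2$, with $N\ge3$ and $W_j\in\R^{d_j\times d_{j-1}}$. Assume that $XX^\top$ is invertible and that $M=YX^\top(XX^\top)^{-1/2}$ has $\min(d_0,d_N)$ distinct positive singular values. For every $\alpha>0$, almost surely, if gradient descent converges to a point whose largest Hessian eigenvalue is not $2/\alpha$, then that point is a global minimizer.
\end{corollary}

\begin{proof}
The polynomial $\det Dg$ equals $1$ at the origin, so \eqref{eq:N} holds. Let $W^*$ be a critical point with positive semidefinite Hessian. We show that it is a global minimizer or is relatively strict. This assertion does not depend on coordinates. So we may take $f=\frac12\|A-M\|_F^2$ with $A=W_N\cdots W_1$ and, by transposing, $d_N\le d_0$.

Criticality gives $(A^*-M)A^{*\top}=0$ and $A^{*\top}(A^*-M)=0$. In suitable orthonormal bases, $A^*=\diag(D,0)$ and $M=\diag(D,R)$, with $D$ positive diagonal of size $r$ and $R$ rectangular diagonal. For $W$ near $W^*$, the space $\R^{d_j}$ is the direct sum of $W_j\cdots W_1(\R^r\times0)$ and the kernel of the first $r$ rows of $W_N\cdots W_{j+1}$. The matrices $W_j$ respect these splittings. In bases adapted to $W^*$, we can therefore write uniquely
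\[
W_j=T_j\diag(D_j,Z_j)T_{j-1}^{-1},\qquad
T_j=\begin{pmatrix}I&B_j\\C_j&I\end{pmatrix},\qquad C_0=0,\ B_N=0.
\]
The remaining blocks form analytic coordinates. We have $A_{11}=D_N\cdots D_1$, $A_{12}=-A_{11}B_0$ and $A_{21}=C_NA_{11}$. So we may replace $(D_N,B_0,C_N)$ by $t=(A_{11},A_{12},A_{21})$. With $\Psi=Z_N\cdots Z_1$,
\[
2f=\|A_{11}-D\|_F^2+\|A_{12}\|_F^2+\|A_{21}\|_F^2+\|\Psi+A_{21}A_{11}^{-1}A_{12}-R\|_F^2 .
\]
The Hessian in $t$ at $W^*$ has eigenvalues $1$ and $1\pm R_{ii}/D_{jj}$. They are nonzero by assumption, hence positive. Thus $D$ contains the $r$ largest singular values of $M$. If $r=\min_jd_j$, then $W^*$ is a global minimizer by the Eckart--Young theorem.

Otherwise no $Z_j$ is empty. The Morse lemma in $t$, with parameter $\Psi$, gives $f=f(W^*)+|v|^2+\tr(\Psi K(\Psi))$, where $K$ is analytic and $K_0=K(0)=-R^\top$ is injective. Write $K=\hat KK_0$ with $\hat K=I+(K-K_0)K_0^+$. Criticality in $Z_1$ gives $K_0Z_N^*\cdots Z_2^*=0$, so $\partial\Psi/\partial Z_1=0$ at $W^*$. Hence $Z_1\mapsto Z_1\hat K(\Psi)$ is a local change of coordinates. It brings $f$ to the form $f(W^*)+|v|^2+\tr(Z_N\cdots Z_1K_0)$. The last term is nonconstant and affine in each variable, so it is harmonic.
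\end{proof}

Explicit step sizes under which these iterates do converge are given in \cite[Theorem 2.4]{NRT}. We next turn to saddles whose behavior is decided by one Taylor term.

\begin{corollary}\label{cor:form}
Assume \eqref{eq:N}. Let $x^*$ be admissible and not a local minimizer, and let $P$ be the first nonzero homogeneous term of its reduced function, restricted to the unit sphere.
\begin{enumerate}
\item[(a)] If $\Pr(\lim_kx_k=x^*)>0$, then $P$ has a critical point with nonnegative value and positive semidefinite spherical Hessian.
\item[(b)] If $P$ has a strict local minimum with positive value, then a nonempty open set converges to $x^*$.
\end{enumerate}
In the generic case where $P$ is Morse and $0$ is not a critical value, $x^*$ therefore attracts a set of positive measure if and only if $P$ has a local minimum with positive value.
\end{corollary}

\begin{proof}
Regard $P$ as a homogeneous polynomial of degree $p\ge3$. By Proposition~\ref{prop:cm}, it suffices to study $G$, and $V=\alpha\nabla P+O(|y|^p)$.

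(a) Let $y_k\to0$ with $y_0\ne0$, and put $r_k=|y_k|$. Since $V=O(|y|^2)$, we have $r_k\ge c/k$. So $y/|y|$ is tempered, and $y_k/r_k$ converges to some $u$. If $\nabla P(u)\ne0$, the identity $y_k=\sum_{j\ge k}V(y_j)$ shows that it is a positive multiple of $u$. In all cases $\nabla P(u)=pP(u)u$ and $P(u)\ge0$. The spherical Hessian is $\nabla^2P(u)-pP(u)I$ on $u^\perp$. Suppose it has a negative eigenvalue.

If $P(u)=0$, then $\lambda_-(x_k)\ge cr_k^{p-2}\ge c\lambda_m(x_k)$. This has probability zero by Theorem~\ref{thm:main}(ii). If $P(u)>0$, then $\alpha r_k^{p-2}\sim s_k:=1/(p(p-2)P(u)k)$. Any two orbits whose limit directions are within $\epsilon$ of $u$ eventually have a difference satisfying
\[
v_{k+1}=v_k-s_k\big(\nabla^2P(u)+O(\epsilon)\big)v_k.
\]
Choose $\kappa\in(0,pP(u))$ above the least eigenvalue of $\nabla^2P(u)$ and outside its spectrum. Let $\Pi$ be the spectral projector for the eigenvalues below $\kappa$. If $v_k\in\cK(\Pi)\setminus\{0\}$ at a late time, then \eqref{eq:cone} gives $|v_k|\ge c\prod_{j<k}(1-\kappa s_j)$, the product starting at that time. This contradicts $v_k=O(k^{-1/(p-2)})$. So these orbits lie on countably many Lipschitz graphs. Countably many such neighborhoods cover the directions $u$ in question.

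(b) Let $u$ be the minimum. Choose a small $\eta>0$ such that $P(u)+\eta$ is a regular value and the component $\Omega$ of $\{P<P(u)+\eta\}$ containing $u$ lies in a cap where $P\ge P(u)$. Write $y=r\theta$ with $|\theta|=1$. One step changes $r$ by $-\alpha r^{p-1}(pP(\theta)+O(r))$, moves $\theta$ by $O(r)$, and changes $P(\theta)$ by $-\alpha r^{p-2}(|\nabla_{\rm sph}P(\theta)|^2+O(r))$. The last change is negative near $\partial\Omega$ for small $r$. Hence $\{0<r<r_0,\ \theta\in\Omega\}$ is forward invariant for small $r_0$, and $r_k\to0$ on it. Its preimage under $\pi$ is the required open set.
\end{proof}

\section{Conclusion}\label{sec:conc}

For analytic objectives, negative curvature repels gradient descent even when it disappears in the limit. It suffices that it decay polynomially more slowly than $1/k$, or that it remain comparable to the positive curvature in the degenerate directions. The second condition does not depend on coordinates, which is what makes it easy to verify for linear networks.

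Theorem~\ref{thm:main}(i) has the optimal exponent but loses a factor $k^{o(1)}$. The product in Section~\ref{sec:int} suggests that $\sum_k\lambda_-(x_k)$ is finite along almost every run with an admissible limit. We have not proved this.

Two hypotheses also deserve further study. At $\lambda_d(x^*)=2/\alpha$, the center manifold acquires a direction in which the iterates alternate, and our reduction to a gradient flow does not apply. Analyticity is used both to exclude oscillation and to obtain finitely many nearly convex pieces, and it would be useful to know which weaker assumptions can replace it.

\begin{small}
\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{AHW} E. M. Achour, U. L. Hryniewicz and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
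\bibitem{CLC} Y. Chitour, Z. Liao and R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
\bibitem{DK} D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.} 38, 2006.
\bibitem{Ding} Ding. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513.
\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical Integration}. Springer, 2006.
\bibitem{HH} Q. Han and J.-X. Hong. \emph{Isometric Embedding of Riemannian Manifolds in Euclidean Spaces}. AMS, 2006.
\bibitem{Kur92} K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524, 1992.
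\bibitem{Kur98} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152, 2000.
\bibitem{KO} K. Kurdyka and P. Orro. Distance g\'eod\'esique sur un sous-analytique. \emph{Rev. Mat. Univ. Complut. Madrid} 10, 1997.
\bibitem{Lee19} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915.
\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47, 1997.
\bibitem{MM} J. E. Marsden and M. McCracken. \emph{The Hopf Bifurcation and Its Applications}. Springer, 1976.
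\bibitem{MB1} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.
\bibitem{MB2} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
\bibitem{NRT} G. M. Nguegnang, H. Rauhut and U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040.
\bibitem{NOdef} \emph{Non-oscillation of gradient trajectories for definable potentials}. Preprint, arXiv:2612.33902.
\bibitem{PP} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv:1605.00405.
\bibitem{Par} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27, 1994.
\bibitem{SM} H. Schaeffer and S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753.
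\end{thebibliography}
\end{small}

\end{document}
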